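# Minimax Rates for Network Estimation from Point Process Data with Several Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that events are counted at $M$ nodes over $T$ time periods, and that each node responds to the clipped counts of the last $p$ periods. Existing guarantees for this saturated self-exciting model reproduce the rates of regression with independent design, but for $p=2$ they restrict the degrees of the network. We determine what happens without that restriction, for every fixed $p\ge2$. (1) For networks with $s\le M$ edges, the minimax squared error is of order $(s\log M+s^{3/2}\sqrt{\log M})/T$ once $T\gtrsim s\log^3M$. (2) For networks with $s_G$ nonzero columns, it remains $s_GM/T$ for large $T$. (3) For networks of rank two, it is already of order $M^2/T$ for large $T$, the rate with no structure at all. The lower bounds use acyclic networks with arbitrarily weak interactions. The upper bounds assume no stationarity, mixing or restricted eigenvalue condition.

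## 1 Introduction

Many networks contain a node that a large part of the network listens to, such as a news agency or a widely projecting neuron. Influence in these networks also arrives with different delays. A website that reacts two hours after an agency report may be following the agency, or it may be following the outlets that repeated the report after one hour. Event data must tell these explanations apart.

We study this difficulty in the saturated self-exciting point process (SEPP) of Mark, Raskutti and Willett [1]. With two lags, the counts are conditionally Poisson with log-rates
$$\nu+A_1^*\min(X_{t-1},U)+A_2^*\min(X_{t-2},U).$$
That paper estimates $A^*=[A_1^*,A_2^*]$ under sparsity, group sparsity and low rank. Its bounds involve a diagonal dominance margin, which is positive only when every node has few parents, children and siblings. The model itself bounds only the total weight entering each node. We ask how accurately each of the three structures can be learned over the whole model.

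The answer is summarized below. The middle column omits logarithms, and the ranges of $T$ are given in Section 4.

| Structure of $A^*$ | Bound in [1], restricted degrees | Minimax rate, any fixed $p\ge2$ |
|---|---|---|
| $s\le M$ nonzero entries | $s/T$ | $(s\log M+s^{3/2}\sqrt{\log M})/T$ |
| $s_G$ nonzero columns | $s_GM/T$ | $s_GM/T$ |
| rank $r\ge2$ | $rM/T$ | $M^2/T$ |

### 1.1 Relationship to Prior Work

Hall, Raskutti and Willett [2] analyzed sparse generalized linear autoregressions with one lag. For several lags, rates linear in $s$ have been obtained under assumptions on the law of the process. The Gaussian bounds of Basu and Michailidis [3] depend on the extreme eigenvalues of the spectral density. Pandit et al. [4] prove a rate of order $s\log(M^2p)/T$ for Bernoulli processes, assuming a contraction condition and a spectral density bounded below. Ost and Reynaud-Bouret [5] obtain oracle inequalities under a sparse space-time decomposition.

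In continuous time, Cai, Zhang and Guan [6] study nonlinear Hawkes networks, and Linkerhägner et al. [7] find the observation time for support recovery under bounded in-degree and weak coupling. To our knowledge, no earlier work determines the minimax error when the conditioning of the design is left to the network.

Our rates come from a connection with estimating the sum of a sparse vector. The Gaussian version of that problem was studied by Cai and Low [8] and solved by Collier, Comminges and Tsybakov [9], with adaptation treated in [10]. We use their method of mixing over supports. Collier and Dalalyan [11] estimate the sum of the columns of a column-sparse matrix, and our group-sparse estimator shares their search over subsets.

Several other ideas are borrowed. Predictable weights are the basis of online debiasing [12, 13]. Estimating a functional by separating convex sets goes back to Donoho [14]. Our online forecasts follow the Sparsitron of Klivans and Meka [15]. Lag-dependent penalties appear in [16], where they increase with the lag; those in our pilot estimator decrease.

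### 1.2 Main Contributions

- We determine the sparse minimax rate up to constants, including its logarithms (Theorem 4.1). It is attained by solving polynomially many convex programs.
- We show that group sparsity keeps its usual rate with no degree restriction (Theorem 4.2).
- We show that low rank gives essentially no gain in the worst case (Theorem 4.3).
- We prove two general results behind these rates: an inequality that replaces the restricted eigenvalue condition for every network in the model (Lemma 3.1), and a lower bound for networks with one hub (Theorem 3.3).

### 1.3 Notation

Let $[M]=\{1,\dots,M\}$, $\ell=\log M$ and $I=[M]\times[p]$. The index $(j,k)\in I$ refers to node $j$ at lag $k$. The $m$th row of $A$ is $a_m\in\mathbb R^I$, and $\|A\|_{2,1}^2=\sum_m\|a_m\|_1^2$. We write $v_S$ for the restriction of $v$ to $S$, and $\|\cdot\|_0$ for the number of nonzero entries. Absolute values, positive parts and inequalities act entrywise.

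The positive constants $c,C,C_1,\dots$ depend only on the model parameters $p,U,a_{\min},a_{\max},\nu_{\min},\nu_{\max}$. We always assume that $M$ exceeds such a constant.

## 2 Model Formulation

### 2.1 The saturated AR($p$) process

Fix integers $p\ge2$ and $U\ge1$. Set $X_t=0$ for $t\le0$, and define
$$Y_t=\min(X_t,U),\qquad g_t=(Y_{t-1},\dots,Y_{t-p})\in\mathbb R^I,\qquad \mathcal F_t=\sigma(X_1,\dots,X_t).$$
Given $\mathcal F_{t-1}$, the coordinates of $X_t$ are independent, with
$$X_{t,m}\sim\mathrm{Poisson}(e^{\eta_{t,m}}),\qquad \eta_{t,m}=\nu_m+a_m^{*\top}g_t .$$

The offsets $\nu_m\in[\nu_{\min},\nu_{\max}]$ are known. As in [1], the matrix $A^*=[A_1^*,\dots,A_p^*]$ lies in the set $\mathcal A$ of matrices whose rows have positive mass at most $a_{\max}>0$ and negative mass at most $a_{\min}>0$. Put $\bar a=\max(1,a_{\max}+a_{\min})$.

The mean of a clipped count is $\mu(\eta)=\mathbb E\min(\mathrm{Poisson}(e^\eta),U)$. This function is real analytic, and $\mu'(\eta)=e^\eta\,\mathbb P(\mathrm{Poisson}(e^\eta)<U)$. On the interval $[\nu_{\min}-\bar aU,\ \nu_{\max}+\bar aU]$, compactness gives
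$$c\le\mu'\le C_0,\qquad |\mu''|\le C,\qquad \operatorname{Var}\min(\mathrm{Poisson}(e^\eta),U)\ge c. \tag{2.1}$$

### 2.2 Minimax error

For $\Theta\subseteq\mathcal A$, let $\mathcal R_T(\Theta)$ be the infimum of all $x$ for which some estimator based on $X_1,\dots,X_T$ satisfies
$$\sup_{A^*\in\Theta}\mathbb P\big(\|\widehat A-A^*\|_F^2>x\big)\le\tfrac14 .$$
Our upper bounds hold for all offsets. Our lower bounds take $\nu_m\equiv\nu_0$, for any $\nu_0\in[\nu_{\min},\nu_{\max}]$.

## 3 Statistical Learning Bounds

### 3.1 A substitute for the restricted eigenvalue condition

Fresh randomness at one lag can be cancelled by its own effects at more recent lags. To bound this cancellation, define
$$G_0=\mathrm{Id},\qquad G_j=C_0\sum_{k=1}^j|A_k^*|\,G_{j-k}\quad(1\le j<p).$$
Let $\Gamma\in\mathbb R^{I\times I}$ have entries $\Gamma_{(m,l),(j,k)}=(G_{k-l})_{mj}$ for $l<k$, and zero otherwise. Put
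$$u(v)=\big(|v|-\Gamma^\top|v|\big)_+,\qquad \rho(v)=\|u(v)\|_2 .$$

**Lemma 3.1.** *The following hold for every $A^*\in\mathcal A$ and $v\in\mathbb R^I$.*

*(a) For $t>p$, $\ \mathbb E\big[|v^\top g_t|\mid\mathcal F_{t-p-1}\big]\ge c\rho(v)$.*

*(b) There are numbers $V_i\ge1$, not depending on $v$, such that $|v_i|\le\sqrt{V_i}\,\rho(v)$ and $\sum_i(V_i-1)\le C\|A^*\|_{2,1}^2$.*

*(c) If $\mathcal N\subseteq[M]$ and $S\subseteq H=\mathcal N\times[p]$, then*
$$\|v_H\|_1\le C_1\Big(|S|+\sum_{m\notin\mathcal N}\|a_m^*\|_1^2\Big)^{1/2}\rho(v)+C_1\|v_{H\setminus S}\|_1 .$$

The function $\rho$ depends on $A^*$ and is used only in the analysis.

### 3.2 General lower bound

The children of a node can reproduce its clipped count without bias, despite the nonlinearity.

**Lemma 3.2.** *There are $\alpha_0,\dots,\alpha_U\in(0,a_{\max}]$ and $\beta\in\mathbb R^{U+1}$, with $\|\beta\|_1\le C$, such that*
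$$\sum_{q=0}^U\beta_q\,\mu(\nu_0+\alpha_qy)=y\qquad\text{for }y=0,\dots,U.$$

We use this identity to build *hub networks* with parameters $(Q,N,d)$ and amplitude $\tau>0$.

- Node 1 is the hub, and its row is zero.
- There are $(U+1)Q$ children, indexed by $j\in[Q]$ and $0\le q\le U$. The row of child $(j,q)$ has one nonzero entry, equal to $\alpha_q$, on the hub at lag one.
- Let $v^{(j)}\in\mathbb R^I$ have entry $\beta_q$ on child $(j,q)$ at lag one, for each $q$, and entry $-1$ on the hub at lag two. Its other entries vanish.
- Among the remaining nodes, $N$ have rows $(\tau/d)\sum_{j\in J_m}v^{(j)}$, where $J_m\subseteq[Q]$ and $|J_m|=d$. All other rows are zero.

**Theorem 3.3.** *Let $Q,N,d$ be positive integers, and set $L=\log(M/N)$. Suppose that*
$$(U+1)Q\le M/4,\qquad N\le M/16,\qquad \sqrt{QL}\le d\le Q,\qquad T\ge QL .$$
*Take $\tau^2=c_0QL/T$ with $c_0$ a sufficiently small constant. Then the class $\Theta$ of these hub networks lies in $\mathcal A$, and*
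$$\mathcal R_T(\Theta)\ge c\,\frac{NQL}{T}.$$

In a hub network, observations more than two steps apart are independent. The bound is therefore unrelated to slow mixing. It also holds for arbitrarily small fixed $a_{\max}$ and $a_{\min}$, so it is distinct from the loss caused by frequent clipping in [1].

## 4 Examples

### Example 1: Element-wise Sparsity

Let $\Theta_s=\{A\in\mathcal A:\|A\|_0\le s\}$, where $s\ge1$, and put $D=\min(s,M)$.

**Theorem 4.1 (Minimax rate for sparse networks).**

*(a) If $T\ge CD\log^3M$, then*
$$\mathcal R_T(\Theta_s)\le C\,\frac{s\big(\log M+\sqrt{D\log M}\big)}{T}.$$

*(b) Fix $\varepsilon\in(0,1/2]$. If $s\le M^{3/2-\varepsilon}$, $T\ge D\log M$ and $M\ge C_\varepsilon$, then*
$$\mathcal R_T(\Theta_s)\ge c_\varepsilon\,\frac{s\big(\log M+\sqrt{D\log M}\big)}{T}.$$

*(c) If $s\ge CM^{3/2}$ and $T\ge M$, then $\mathcal R_T(\Theta_s)\ge cM^2/T$.*

In particular, for $\log^5M\le s\le M$, the minimax error tends to zero if and only if $T/(s^{3/2}\sqrt{\log M})\to\infty$.

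**Proof Overview**

- A row can hide about $d=\sqrt{D\ell}$ weights of size $T^{-1/2}$ among $D$ children. Together they offset a hub coefficient of squared size $D\ell/T$. The edge budget permits about $s/d$ such rows.
- A pilot estimator handles rows with at most $\sqrt{D/\ell}$ entries. It also reduces the problem to $O(D)$ columns.
- A second block of data ranks these columns within each row. A third block estimates signed sums of coefficients, and Hadamard sign vectors turn those estimates into an $\ell_2$ bound.

### Example 2: Group Sparsity

Let $\Theta^G_{s_G}$ consist of the matrices in $\mathcal A$ with at most $s_G$ nonzero columns, where $1\le s_G\le Mp$.

**Theorem 4.2 (Minimax rate for column-sparse networks).** *If $T\ge Cs_G^2\log^2M$, then*
$$c\,\frac{s_GM}{T}\le\mathcal R_T(\Theta^G_{s_G})\le C\,\frac{s_GM}{T}.$$

This class was introduced in [1] to model influential hubs, which the two-lag eigenvalue bound there excludes. Theorem 4.2 covers them and removes the logarithmic factors from the rate.

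**Proof Overview**

- We estimate $A^*z$ for every sign vector $z$ with at most $2s_G$ nonzero entries.
- There are at most $3^{Mp}$ such vectors. A union bound over them costs no more than the noise already present in $M$ rows.

### Example 3: Low Rank

Let $\Theta^{\mathrm{rk}}_r=\{A\in\mathcal A:\operatorname{rank}A\le r\}$.

**Theorem 4.3 (Minimax rate for low-rank networks).** *If $r\ge2$ and $T\ge M$, then*
$$c\,\frac{M^2}{T}\le\mathcal R_T(\Theta_r^{\mathrm{rk}})\le\mathcal R_T(\mathcal A)\le C\,\frac{M^2\log M}{T}.$$
*The factor $\log M$ can be removed when $T\ge CM^2\log^2M$. If the class is further restricted by $\|A\|_{2,1}^2\le\sqrt M$, its minimax error is still at least $cM^{3/2}/T$.*

The low-rank analysis in [1] assumes $\|A^*\|_{2,1}^2=O(\sqrt M)$, and its authors ask whether that assumption is an artifact. With two lags, some assumption beyond rank is necessary, and this one does not by itself give the rate $rM/T$.

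**Proof Overview**

- Hub networks with $d=Q$ have rank at most two, so Theorem 3.3 applies with $N$ and $Q$ both of order $M$.
- The upper bounds reuse the estimators of the first two examples.

## 5 Conclusion

A second lag lets a network generate nearly collinear predictors of its own activity. This raises the sparsity exponent from $1$ to $3/2$, removes the benefit of low rank, and leaves group sparsity unaffected. Any fixed number of further lags changes only the constants.

We have not optimized the dependence of those constants on $p$, $U$ or the interaction strength. Our group-sparse estimator uses exhaustive search, and one logarithm separates the low-rank bounds when $M\le T<CM^2\log^2M$.

## References

[1] B. Mark, G. Raskutti and R. Willett. Network estimation from point process data. arXiv:1802.04838.

[2] E. Hall, G. Raskutti and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.

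[3] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 2015.

[4] P. Pandit, M. Sahraee-Ardakan, A. Amini, S. Rangan and A. Fletcher. High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631.

[5] G. Ost and P. Reynaud-Bouret. Sparse space-time models: concentration inequalities and Lasso. arXiv:1807.07615.

[6] B. Cai, J. Zhang and Y. Guan. Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* 119, 2024.

[7] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. de Hoop and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

[8] T. Cai and M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 2004.

[9] O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. arXiv:1502.00665.

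[10] O. Collier, L. Comminges, A. Tsybakov and N. Verzelen. Optimal adaptive estimation of linear functionals under sparsity. arXiv:1611.09744.

[11] O. Collier and A. Dalalyan. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

[12] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.

[13] Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

[14] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[15] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[16] S. Song and P. Bickel. Large vector auto regressions. arXiv:1106.3915.

[17] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4, 2012.

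[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[19] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## A Proofs

The standard results (F1)–(F5) are stated in Section A.7.

### A.1 Proof of Lemma 3.1

**Part (a).** Consider two copies of the clipped process that agree before time $t_0$ and equal $y,y'$ at time $t_0$. Couple their later counts monotonically. The conditional mean of $|Y_{t,m}-Y'_{t,m}|$ is then
$$|\mu(\eta_{t,m})-\mu(\eta'_{t,m})|\le C_0|\eta_{t,m}-\eta'_{t,m}|.$$
By induction, $\mathbb E|Y_{t_0+j}-Y'_{t_0+j}|\le G_j|y-y'|$ for $j<p$.

Fix a lag $k$ and condition on $\mathcal F_{t-k-1}$. The coordinates of $Y=Y_{t-k}$ are independent, and the coupling gives
$$F(Y):=\mathbb E[v^\top g_t\mid\mathcal F_{t-k}]=\sum_jv_{(j,k)}Y_j+\phi(Y),$$
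where
$$|\phi(y)-\phi(y')|\le\sum_j(\Gamma^\top|v|)_{(j,k)}|y_j-y_j'| .$$

Let $z_j=\operatorname{sign}(v_{(j,k)})\,u(v)_{(j,k)}$ and $Z=z^\top(Y-\mathbb EY)$. Whenever $z_j\ne0$, both $F-Z$ and $\operatorname{sign}Z$ are nondecreasing in $\operatorname{sign}(z_j)Y_j$. Condition also on the coordinates with $z_j=0$. Harris' inequality (F2) gives
$$2\,\mathbb E|F|\ge\operatorname{Cov}(F,\operatorname{sign}Z)\ge\operatorname{Cov}(Z,\operatorname{sign}Z)=\mathbb E|Z| .$$

By (2.1) and boundedness, $\mathbb EZ^2\ge c\|z\|_2^2$ and $\mathbb EZ^4\le C\|z\|_2^4$. Hölder's inequality therefore gives $\mathbb E|Z|\ge c\|z\|_2$. Choose $k$ with $\|z\|_2\ge\rho(v)/\sqrt p$, and apply Jensen's inequality and the tower property.

**Parts (b) and (c).** Induction in the definition of $G_j$ shows that, for $1\le j<p$ and $J\subseteq[M]$,
$$\|(G_j)_{m,\cdot}\|_1\le C\|a^*_m\|_1,\qquad \|(G_j)_{m,J}\|_2\le C\max_{m',\,k\le j}\|(A_k^*)_{m',J}\|_2 . \tag{A.1}$$

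Write $u=u(v)$ and $\Lambda=\sum_{j=0}^{p-1}\Gamma^j$. Since $\Gamma^p=0$, iterating $|v|\le u+\Gamma^\top|v|$ gives $|v|\le\Lambda^\top u$. The matrix $\Lambda$ has unit diagonal. By (A.1), the off-diagonal entries in its row $(m,l)$ sum to at most $C\|a_m^*\|_1$. Part (b) follows with $V_i=\sum_{i'}\Lambda_{i'i}^2$.

The same row bounds give
$$\|v_H\|_1\le C\|u_S\|_1+C\|u_{H\setminus S}\|_1+C\sum_{(m,l)\notin H}\|a_m^*\|_1u_{(m,l)} .$$
Use $u\le|v|$ in the middle term and Cauchy–Schwarz in the other two. This proves (c). ∎

### A.2 Proofs of Lemma 3.2 and Theorem 3.3

**Proof of Lemma 3.2.** We show that the vectors $(\mu(\nu_0+\alpha y))_{y=0}^U$, for $0<\alpha\le a_{\max}$, span $\mathbb R^{U+1}$. Otherwise a nontrivial relation $\sum_yx_y\,\mu(\nu_0+\alpha y)=0$ holds on that interval, and hence for all real $\alpha$ by analyticity.

Let $y_0$ be the least index with $x_{y_0}\ne0$. Multiply by $e^{-\alpha y_0}$ and let $\alpha\to-\infty$. Since $\mu(\eta)\sim e^\eta$ as $\eta\to-\infty$, the limit is nonzero, a contradiction.

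Choose $\alpha_0,\dots,\alpha_U$ giving a basis, and solve for $\beta$. The same $\alpha_q$ work in a neighborhood of $\nu_0$, so compactness bounds $\|\beta\|_1$ uniformly in $\nu_0$. ∎

**Proof of Theorem 3.3.** We have $\tau^2\le c_0$, so the networks lie in $\mathcal A$ for small $c_0$. Put $\epsilon=\tau/d$. The hypotheses imply $\epsilon^2\le1/T\le1/Q$.

The paths of the hub and its children have the same law throughout the class. Given these paths, the other nodes are independent. For one such node, let $P_0$ be the conditional law of its path when its row is zero. Let $P_J$ be the law when its row is $\epsilon\sum_{j\in J}v^{(j)}$, and let $\bar P$ be the average of $P_J$ over $d$-subsets $J$ of $[Q]$.

Set $\xi_{t,j}=v^{(j)\top}g_t$ and $S_{t,J}=\epsilon\sum_{j\in J}\xi_{t,j}$. Direct summation of Poisson probabilities gives
$$1+\chi^2(\bar P\|P_0)=\mathbb E_{J,J'}\prod_{t=1}^T\exp\Big\{e^{\nu_0}\big(e^{S_{t,J}}-1\big)\big(e^{S_{t,J'}}-1\big)\Big\}, \tag{A.2}$$
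where $J,J'$ are independent uniform $d$-subsets.

Now condition only on the hub's path. By Lemma 3.2, the variables $\xi_{t,j}$ are centered. They are also bounded, and independent across both indices. Abbreviate $S=S_{t,J}$ and $S'=S_{t,J'}$. Then $|S|,|S'|\le C\tau\le1$, and
$$|\mathbb ESS'|+|\mathbb ES^2S'|+|\mathbb ESS'^2|\le C\epsilon^2|J\cap J'|,\qquad \mathbb ES^4+\mathbb ES'^4\le C\epsilon^4d^2 .$$

Each factor in (A.2) equals
$$1+e^{\nu_0}\big(SS'+\tfrac12S^2S'+\tfrac12SS'^2\big)+O(S^4+S'^4).$$
Averaging (A.2) over the paths and using (F5), we obtain
$$\mathbb E[1+\chi^2(\bar P\|P_0)]\le\mathbb E_{J,J'}\,e^{CT\epsilon^2|J\cap J'|+CT\epsilon^4d^2}\le e^{CT\epsilon^2d^2/Q}=e^{Cc_0L}.$$
The second inequality uses $T\epsilon^2\le1$ and $\epsilon^2\le1/Q$. Since $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality gives $\mathbb E\,\mathrm{KL}(\bar P\|P_0)\le Cc_0L$.

Take the packing $\Omega$ of $N$-subsets of the remaining nodes from (F3). For $\omega\in\Omega$, put a prior on hub networks by activating the rows in $\omega$ with independent uniform sets $J_m$. By the chain rule, the resulting law has divergence at most $Cc_0NL$ from the law with no such row active. This is at most $\frac14\log|\Omega|$ for small $c_0$.

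Under this prior, the lag-two column of the hub is exactly $-\tau\mathbf 1_\omega$. Different priors are therefore separated by at least $N\tau^2/2$ in squared Frobenius norm. Apply (F4). ∎

### A.3 Supporting lemmas for the upper bounds

Let $n=\lfloor T/(3p+3)\rfloor$ and $\lambda=\sqrt{\ell/n}$. Split the first $3n$ positive multiples of $p+1$ into three consecutive blocks of size $n$. Sums over $t$ run over the block in use, and probabilities are conditional on the history up to the end of the preceding block. We assume $n\ge C\ell$, which holds in each application. Estimators may be defined arbitrarily when a feasible set is empty.

**Lemma A.1 (Pilot estimator).** *Let $d_m=\|a_m^*\|_0$ and $e_m=\min(1,d_m\lambda)$. The first block yields a matrix $A^0$, with all $\|a_m^0\|_1\le\bar a$, for which the following hold for every $m$ with probability at least $0.99$.*

*(a) $\|a_m^0\|_0\le Cd_m$ and $\|a_m^0-a_m^*\|_1\le Ce_m$.*

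*(b) If $J$ is the set of nodes whose $p$ columns in $A^0$ all vanish, then $\|(a_m^*)_{J\times[p]}\|_2^2\le C\lambda e_m$.*

**Proof.** Let $\|v\|_\pi=\sum_{j,k}K^{p-k}|v_{(j,k)}|$. By (A.1), a large constant $K\ge1$ ensures
$$\big\|\Gamma^\top|v|\big\|_\pi\le\tfrac18\|v\|_\pi . \tag{A.3}$$
With $\Phi'=\mu$, choose
$$\tilde a_m\in\arg\min_{\|a\|_1\le\bar a}\ \frac1n\sum_t\big[\Phi(\nu_m+a^\top g_t)-Y_{t,m}\,a^\top g_t\big]+C'\lambda\|a\|_\pi .$$
Obtain $A^0$ from $\tilde A$ by setting entries of magnitude at most $\lambda$ to zero.

For large $C'$, the Azuma–Hoeffding inequality shows that, with probability at least $0.99$, all entries of
$$\frac1n\sum_t\big(Y_{t,m}-\mu(\eta_{t,m})\big)g_t\quad(m\in[M]),\qquad \frac1n\sum_t\big(g_tg_t^\top-\mathbb E[g_tg_t^\top\mid\mathcal F_{t-p-1}]\big)$$
have magnitude at most $C'\lambda/2$. Work on this event.

Let $\Delta=\tilde a_m-a_m^*$ and $S=\operatorname{supp}a_m^*$. Optimality and (2.1) give
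$$\frac cn\sum_t(\Delta^\top g_t)^2\le C'\lambda\big(2\|\Delta_S\|_\pi-\tfrac12\|\Delta\|_\pi\big).$$
By Lemma 3.1(a), the left side is at least $c\rho(\Delta)^2-C\lambda\|\Delta\|_1^2$. Since $\|\Delta\|_1\le2\bar a$, we get $\rho(\Delta)^2\le C\lambda\|\Delta\|_1$.

The left side is also nonnegative. Together with (A.3), this gives
$$\|\Delta\|_\pi\le4\|\Delta_S\|_\pi\le C\sqrt{d_m}\,\rho(\Delta)+\tfrac12\|\Delta\|_\pi .$$
Combining these bounds,
$$\|\Delta\|_1\le Ce_m,\qquad \rho(\Delta)^2\le C\lambda e_m . \tag{A.4}$$
Thresholding adds at most $d_m\lambda$ to the $\ell_1$ error, which remains at most $2\bar a$. It leaves at most $d_m+\|\Delta\|_1/\lambda$ nonzero entries. This proves (a).

For (b), the entries of $\tilde a_m$ on $J\times[p]$ have magnitude at most $\lambda$. Their total mass is at most $\min(\bar a,d_m\lambda+\|\Delta\|_1)\le Ce_m$, so their squared norm is at most $C\lambda e_m$.

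Suppose the claimed bound holds for all rows at lags below $k$, which is vacuous for $k=1$. By (A.1), every row of $\Gamma$ restricted to $J\times\{k\}$ then has $\ell_2$ norm at most $C\sqrt\lambda$. Hence (A.4) gives
$$\|\Delta_{J\times\{k\}}\|_2\le\rho(\Delta)+C\sqrt\lambda\,\|\Delta\|_1\le C\sqrt{\lambda e_m}.$$
This proves the bound at lag $k$ and completes the induction. ∎

The next construction extracts one noisy linear measurement of every row. Fix a block, a radius $R\in[\ell^{-1/2},\bar a]$, and a center matrix $A^c$ known before the block, with all $\|a_m^c\|_1\le\bar a$. Put $\gamma=R\lambda$, so that $\gamma\ge n^{-1/2}$. Call row $m$ *local* if $\|a_m^*-a_m^c\|_1\le R$.

*Linearization.* For each $m$, run the online rule (F1) on $\{a:\|a\|_1\le\bar a,\ \|a-a_m^c\|_1\le R\}$. Denote its iterate by $a_{t,m}$, put $\hat\eta_{t,m}=\nu_m+a_{t,m}^\top g_t$, and use the loss vector $(\mu(\hat\eta_{t,m})-Y_{t,m})g_t$. Define
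$$Z_{t,m}=a_{t,m}^\top g_t+\frac{Y_{t,m}-\mu(\hat\eta_{t,m})}{\mu'(\hat\eta_{t,m})}.$$

*Probes.* Let $f:\mathbb R^I\to\mathbb R$ be concave and positively homogeneous, and let $\delta>0$. Both are fixed before the block. Run (F1) on the convex set
$$\mathcal V=\{v:\|v\|_1\le2R,\ f(v)\ge\delta\},$$
with iterates $v_t$ and loss vectors $w_tg_t$, where $w_t=\operatorname{sign}(v_t^\top g_t)$. If $\mathcal V$ is empty, take $w_t=0$. The *probe* for $(f,\delta)$ consists of
$$h=\frac1n\sum_tw_tg_t,\qquad o_m=\frac1n\sum_tw_tZ_{t,m}\quad(m\in[M]).$$

Its error is $\zeta=o-A^*h$. Call the probe *certified* if $h^\top v\ge\gamma$ for all $v\in\mathcal V$. This can be checked from the data. A certified probe satisfies
$$f(v)\le\delta\max\big(1,|h^\top v|/\gamma\big)\qquad\text{whenever }\|v\|_1\le2R, \tag{A.5}$$
because $\delta v/f(v)\in\mathcal V$ when $f(v)>\delta$.

**Lemma A.2 (Probes).**

*(a) If $f\le B\rho$ for some $B>0$ and $\delta\ge C_2B\gamma$, the probe is certified with probability at least $1-e^{-\sqrt{n\ell}}$.*

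*(b) For a local row and $x>0$, $\ \mathbb P\big(|\zeta_m|>C\gamma+C\sqrt{x/n}\big)\le4e^{-x}$. In particular, $\mathbb E\zeta_m^2\le C\gamma^2$.*

*(c) If all rows are local, any family of at most $3^{Mp}$ probes satisfies $\max\|\zeta\|_2^2\le CM\gamma^2$ with probability at least $0.99$.*

**Proof.** (a) Assume that $\mathcal V$ is nonempty. The regret bound gives
$$h^\top v\ge\frac1n\sum_t|v_t^\top g_t|-C\gamma\qquad\text{for all }v\in\mathcal V.$$
Each $v_t$ is $\mathcal F_{t-p-1}$-measurable and has $\rho(v_t)\ge C_2\gamma$. By Lemma 3.1(a), the summands have conditional means at least $cC_2\gamma$, and they lie in $[0,2RU]$. By (F5), their average is at least $cC_2\gamma/2$, except with probability $\exp(-cC_2\sqrt{n\ell}/(16U))$. Take $C_2$ large.

(b) Let $r_{t,m}=\hat\eta_{t,m}-\eta_{t,m}$. Taylor's theorem gives
$$Z_{t,m}=a_m^{*\top}g_t+\epsilon_{t,m}+O(r_{t,m}^2),\qquad \epsilon_{t,m}=\frac{Y_{t,m}-\mu(\eta_{t,m})}{\mu'(\hat\eta_{t,m})}.$$
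The regret bound against $a_m^*$, together with $\mu'\ge c$, gives
$$E_m:=\frac1n\sum_tr_{t,m}^2\le C\gamma+\frac Cn\Big|\sum_tr_{t,m}\big(Y_{t,m}-\mu(\eta_{t,m})\big)\Big| .$$
Moreover $|\zeta_m|\le|n^{-1}\sum_tw_t\epsilon_{t,m}|+CE_m$. Both $r_{t,m}$ and $w_t$ are $\mathcal F_{t-1}$-measurable, so the two sums are martingales with bounded increments. Azuma–Hoeffding proves (b), and also $\mathbb EE_m^2\le C\gamma^2$.

(c) The variables $E_m$ do not depend on the probe. Markov's inequality gives $\sum_mE_m^2\le CM\gamma^2$ with probability at least $0.995$.

Given $\mathcal F_{t-1}$, the $\epsilon_{t,m}$ are independent across $m$, centered and bounded. For a unit vector $x\in\mathbb R^M$, the sum $n^{-1}\sum_tw_t\,x^\top\epsilon_t$ is therefore sub-Gaussian with variance proxy $C/n$. Take a union bound over the probes and a $1/2$-net of the unit sphere with at most $5^M$ points. With probability at least $0.995$, every probe satisfies $\|n^{-1}\sum_tw_t\epsilon_t\|_2^2\le CM/n$. ∎

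**Lemma A.3 (Refitting).** *Suppose the following are fixed before the third block:*

- *a matrix $A^0$ and a set $H=\mathcal N\times[p]$;*
- *an integer $b_0\in[1,Mp]$ with $b_0\ge\sum_{m\notin\mathcal N}\|a_m^*\|_1^2$;*
- *for each row, increasing sets $S_{m,b}\subseteq H$, indexed by integers $b\ge0$, with $|S_{m,b}|\le2b$ and $S_{m,b}=H$ for $b\ge Mp$.*

*Then there is an estimator supported on the columns $H$ such that, with probability at least $0.99$, every row satisfies*
$$\|(\hat a_m-a_m^*)_H\|_2\le C\min_{b=0\text{ or }b\ge b_0}\Psi_{m,b}(a_m^*),$$
*where $\Psi_{m,b}(a)=\sqrt b\,\lambda+\|(a-a_m^0)_{H\setminus S_{m,b}}\|_1$.*

**Proof.** We may assume that $H\ne\emptyset$ and restrict to $b\le Mp$. Take $|H|$ columns of a Sylvester–Hadamard matrix of order less than $2|H|$. Let $\mathcal Z$ consist of the resulting rows and their negatives. Orthogonality gives $\|v_H\|_2\le\max_{z\in\mathcal Z}z^\top v_H$.

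Use center $0$ and radius $\bar a$, so that all rows are local. For each $m$, each $b\in[b_0,Mp]$ and each $z\in\mathcal Z$, form the probe with
$$f(v)=z^\top v_H-C_1\|v_{H\setminus S_{m,b}}\|_1,\qquad \delta=C_2C_1\sqrt{3b}\,\gamma .$$
Lemma 3.1(c) gives $f\le C_1\sqrt{3b}\,\rho$. There are at most $CM^3$ probes. By Lemma A.2, with probability at least $0.99$ all are certified and all have $\|\zeta\|_\infty\le C'\lambda$.

Let $\mathcal C_m$ contain the vectors with $\|a\|_1\le\bar a$ and $|o_m-h^\top a|\le C'\lambda$ for every probe. On the event above, $a_m^*\in\mathcal C_m$. For $a\in\mathcal C_m$ and $v=a-a_m^*$, inequality (A.5) gives
$$\|v_H\|_2\le C\big(\sqrt b\,\lambda+\|v_{H\setminus S_{m,b}}\|_1\big). \tag{A.6}$$
This also holds for $b=0$, since $S_{m,0}=\emptyset$.

Let $(\hat a,\hat b)$ minimize $\Psi_{m,b}(a)$ over $a\in\mathcal C_m$ and admissible $b$. Given any admissible $b$, apply (A.6) at $\max(b,\hat b)$. Since the sets increase,
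$$\|(\hat a-a_m^*)_H\|_2\le C\big(\Psi_{m,\hat b}(\hat a)+\Psi_{m,b}(a_m^*)\big)\le2C\,\Psi_{m,b}(a_m^*).$$
Finally, set the entries of $\hat a$ outside $H$ to zero. ∎

### A.4 Proof of Theorem 4.1

**Part (a), Step 1: Reducing the columns.** Condition on a first block for which Lemma A.1 holds. If $s\ge M$, let $\mathcal N=[M]$. Otherwise let $\mathcal N$ contain both endpoints of every edge of $A^0$.

Then $H=\mathcal N\times[p]$ has at most $CD$ elements, and Lemma A.1(b) gives
$$\sum_m\|(a_m^*)_{I\setminus H}\|_2^2\le Cs\lambda^2. \tag{A.7}$$
If $s<M$, every $m\notin\mathcal N$ has $a_m^0=0$. Since $n\ge C\ell^3$, Lemma A.1(a) gives
$$\sum_{m\notin\mathcal N}\|a_m^*\|_1^2\le C\sum_me_m\le Cs\lambda\le D/\ell .$$
Thus $b_0=\lceil D/\ell\rceil$ is admissible in Lemma A.3 in both cases.

**Step 2: Ranking the columns.** On the second block, use center $A^0$ and radius $R=\ell^{-1/2}$, so that $\gamma=n^{-1/2}$. For $i\in H$ and $q=0,1,\dots$, form the probe $(i,q)$ with $f(v)=v_i$ and $\delta=2^q\gamma$. Let $q_i$ be the first certified level. It is $O(\log n)$, since $\mathcal V$ is empty when $\delta>2R$.

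Let $\bar q_i$ be the least $q\ge0$ with $2^q\ge C_2\sqrt{V_i}$. By Lemmas 3.1(b) and A.2(a), the event $\mathcal E=\{q_i\le\bar q_i\text{ for all }i\in H\}$ has probability at least $0.99$. As $A^*$ has at most $D$ nonzero rows,
$$W:=\sum_{i\in H}4^{\bar q_i}\le CD .$$

Fix a row $m$ and write $\theta=a_m^*-a_m^0$. Using probe $(i,q_i)$, minimize $|o_m-h^\top(a_m^0+\theta')|$ over $\|\theta'\|_1\le R$. Let $y_i$ be the $i$th coordinate of a minimizer.

Let $S_{m,b}$ be the union of the $b$ indices with largest $|y_i|$ and the $b$ indices with largest $q_i$. Break ties in a fixed order, and take $S_{m,b}=H$ for $b\ge|H|$.

**Step 3: The mass that the ranking misses.** Suppose that row $m$ is local. Put
$$\xi_{i,q}=2^q\big(\gamma+2|\zeta_m^{(i,q)}|\big),$$
so that $\mathbb E\xi_{i,q}^2\le C4^q/n$ by Lemma A.2(b). The minimizer has $|h^\top(\theta'-\theta)|\le2|\zeta_m^{(i,q_i)}|$. Applying (A.5) to $\pm(\theta'-\theta)$ gives $|y_i-\theta_i|\le\xi_{i,q_i}$.

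Let $b\ge\max(1,2\|\theta\|_0)$ and $i\in H\setminus S_{m,b}$. On $\mathcal E$, we have $4^{q_i}\le W/b$. Also, at least $b/2$ indices $j$ satisfy both $\theta_j=0$ and $|y_j|\ge|y_i|$. Hence, on $\mathcal E$,
$$\theta_i^2\le2y_i^2+2\xi_{i,q_i}^2\le\frac4b\sum_{j\in H}\sum_{q\le\bar q_j}\xi_{j,q}^2+2\sum_{q:\,4^q\le W/b}\xi_{i,q}^2 .$$

The summation ranges on the right do not depend on the second block. The right side therefore has mean at most $CW/(bn)$. Since $\|\theta\|_0\le Cd_m$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\theta_{H\setminus S_{m,b}}\|_1^2\big]\le\frac{Cd_m^2D}{bn}. \tag{A.8}$$

**Step 4: Summing over rows.** We claim that every row has an admissible $b$, determined by $A^*$ and the first block, with
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Psi_{m,b}(a_m^*)^2\big]\le Cd_m\,\frac{\ell+\sqrt{D\ell}}{n}. \tag{A.9}$$

*Case 1: $d_m\le\sqrt{D/\ell}$.* Take $b=0$. Then $\Psi_{m,0}(a_m^*)^2\le Cd_m^2\ell/n$, which gives (A.9).

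*Case 2: $\sqrt{D/\ell}<d_m\le\sqrt{D\ell}$.* The row is local, because $n\ge CD\ell^3$ implies $\|\theta\|_1\le C\ell\sqrt{D/n}\le\ell^{-1/2}$. Take
$$b=\big\lceil d_m\sqrt{D/\ell}\,\big\rceil+2\|\theta\|_0\ge b_0.$$
Both $b\lambda^2$ and the right side of (A.8) satisfy the bound in (A.9).

*Case 3: $d_m>\sqrt{D\ell}$.* Take $b=\max(|H|,b_0)$. No mass is missed, and $b\lambda^2\le CD\ell/n\le Cd_m\sqrt{D\ell}/n$.

Sum (A.9) using $\sum_md_m\le s$, and apply Markov's inequality at level $0.01$. Lemma A.3 and (A.7) now give (a), with total failure probability at most $0.04$.

**Part (b).** Let $Q=\lfloor D/(4U+4)\rfloor$. Suppose first that $Q\ge\ell$, and take
$$d=\big\lceil\sqrt{Q\ell}\,\big\rceil\le Q,\qquad N=\Big\lfloor\frac{s}{(4U+4)d}\Big\rfloor\ge1 .$$
The hub networks have at most $(U+1)Q+N((U+1)d+1)\le s$ nonzero entries.

Also $N\le Cs/\sqrt D\le CM^{1-\varepsilon}$, so for large $M$ we have $N\le M/16$ and $\varepsilon\ell/2\le L\le\ell$. Theorem 3.3 gives the lower bound $c_\varepsilon s\sqrt{D\ell}/T$. This suffices because $D\ge\ell$.

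If $Q<\ell$, then $s=D\le C\ell$, and it is enough to prove a bound of order $s\ell/T$. Give $s$ nodes other than node 1 a single lag-one weight $\tau$ on node 1, with $\tau^2=c_0\log(M/s)/T$. Set all other entries to zero. The divergence from the zero network is at most $CsT\tau^2$. Apply (F3) and (F4) to the choice of these $s$ nodes.

**Part (c).** Apply Theorem 3.3 with $Q=\lfloor M/(4U+4)\rfloor$, $N=\lfloor M/16\rfloor$ and $d=\lceil\sqrt{QL}\rceil$. Here $L\le3$ and $QL\le M$, and the networks have at most $CM^{3/2}$ edges. ∎

### A.5 Proof of Theorem 4.2

**Upper bound.** Use the second block with center $A^0$ and radius $R=\ell^{-1/2}$. On the event of Lemma A.1 all rows are local, since $Cs_G\lambda\le R$.

For each $z\in\{-1,0,1\}^I$ whose support $S$ has at most $2s_G$ elements, form the probe $(h^z,o^z)$ with
$$f(v)=z^\top v-C_1\|v_{I\setminus S}\|_1,\qquad \delta=C_2C_1\sqrt{2s_G}\,\gamma .$$
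Lemma 3.1(c), with $H=I$, gives $f\le C_1\sqrt{2s_G}\,\rho$. There are at most $\min(e^{Cs_G\ell},3^{Mp})$ probes. By Lemma A.2, with probability at least $0.98$ all are certified and all have $\|\zeta\|_2^2\le CM\gamma^2$.

Let $\widehat A$ minimize $\max_z\|o^z-Ah^z\|_2$ over matrices with at most $s_G$ nonzero columns and all $\|a_m-a_m^0\|_1\le R$. The matrix $A^*$ is feasible, so $\Delta=\widehat A-A^*$ satisfies $\|\Delta h^z\|_2^2\le CM\gamma^2$ for every $z$.

Let $S$ be the set of nonzero columns of $\Delta$. For $z$ with support $S$, apply (A.5) to each row:
$$\sum_m(z^\top\Delta_m)_+^2\le\delta^2\big(M+\|\Delta h^z\|_2^2/\gamma^2\big)\le\frac{Cs_GM}{n}.$$
Averaged over the signs of $z$, the left side equals $\|\Delta\|_F^2/2$.

**Lower bound.** Let $s'=\min(s_G,\lfloor M/2\rfloor)$, and write $\mathbf e_i$ for the coordinate vectors of $\mathbb R^I$. If $s'\ge2$, put $v^{(j)}=\mathbf e_{(2j-1,1)}-\mathbf e_{(2j,1)}$ for $j\le s'/2$. If $s'=1$, use only $v^{(1)}=\mathbf e_{(1,1)}$.

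Give the last $\lfloor M/2\rfloor$ nodes the rows $\epsilon\sum_j\omega_{mj}v^{(j)}$, where $\omega_{mj}\in\{0,1\}$ and $\epsilon^2=c_0/T$. Set the other rows to zero. These matrices lie in $\Theta^G_{s_G}$ because $T\ge s_G^2$.

The first $s'$ nodes have independent, identically distributed counts. Hence $\mathbb E(a_m^\top g_t)^2\le C\epsilon^2s'$, and the divergence from the zero network is at most $Cc_0s'M$. The hypercube packing in (F3), combined with (F4), gives the bound $cs'M/T\ge cs_GM/T$. ∎

### A.6 Proof of Theorem 4.3

Apply Theorem 3.3 with $d=Q=\lfloor M/(4U+4)\rfloor$ and $N=\lfloor M/16\rfloor$. Every row is a multiple of $\mathbf e_{(1,1)}$ or of $\sum_jv^{(j)}$, so the rank is at most two. The resulting lower bound is $cM^2/T$.

For smaller $Q$ and $T\ge M$, the same networks satisfy $\|A\|_{2,1}^2\le CQ+CN\tau^2\le CQ$. Taking $d=Q=\lfloor c\sqrt M\rfloor$ gives the bound $cM^{3/2}/T$ on the restricted class.

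For the upper bound, apply Lemma A.3 with $A^0=0$, $H=I$, $b_0=Mp$, and $S_{m,b}=\emptyset$ for $b<Mp$. Each row has squared error at most $CM\lambda^2$, giving $CM^2\ell/T$ in total. Theorem 4.2 with $s_G=Mp$ removes the logarithm when $T\ge CM^2\ell^2$. ∎

### A.7 Supplemental Theorems

**(F1) Online linear optimization** [17, Section 2]. Let $\mathcal K\subset\mathbb R^{Mp}$ be nonempty, compact, convex, and contained in an $\ell_1$ ball of radius $R$. There is a deterministic rule that chooses $x_j\in\mathcal K$ from $z_1,\dots,z_{j-1}$ such that, whenever all $\|z_j\|_\infty\le G$,
$$\max_{x\in\mathcal K}\sum_{j=1}^n(x_j-x)^\top z_j\le CRG\sqrt{n\log(Mp)} .$$
One such rule is follow-the-regularized-leader. Its regularizer is a multiple of the squared $\ell_q$ distance to the center of the ball, with $q=1+1/\log(Mp)$.

**(F2) Harris' inequality** [18, Chapter 2]. Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

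**(F3) Packings** [19, Chapter 4]. Let $1\le N\le M/16$. Any set of at least $M/2$ elements has a family $\Omega$ of $N$-subsets whose pairwise symmetric differences have size at least $N/2$, with $\log|\Omega|\ge cN\log(M/N)$. The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.

**(F4) Fano's inequality** [19, Chapter 2]. Consider priors on $\Theta$ indexed by $\Omega$, with $|\Omega|\ge16$, whose supports are at pairwise squared Frobenius distance at least $x$. Suppose that each induced law of the data has Kullback–Leibler divergence at most $\frac14\log|\Omega|$ from one common law. Then every test for the index has average error at least $1/2$, and so $\mathcal R_T(\Theta)\ge x/4$.

**(F5) Two exponential bounds.** For independent uniform $d$-subsets $J,J'$ of $[Q]$ and $x\ge0$, comparison with sampling with replacement [20, Theorem 4] gives
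$$\mathbb Ee^{x|J\cap J'|}\le\exp\big(d^2(e^x-1)/Q\big).$$
If $W_1,\dots,W_n\in[0,1]$ are adapted and have conditional means at least $q$, then
$$\mathbb P\Big(\sum_jW_j\le nq/2\Big)\le e^{-nq/8}.$$
This follows from Markov's inequality and $\mathbb E[e^{-W_j}\mid\text{past}]\le e^{-(1-1/e)q}$.
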